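# Non-uniform Berry–Esseen Bounds for Constant Learning-Rate Stochastic Gradient Descent with Non-smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a Berry–Esseen inequality over convex sets for the last iterate of stochastic gradient descent (SGD) with constant learning rate $\gamma$. The error decreases with the distance $r$ from the origin to the boundary of the set. With $p\ge3$ gradient moments and after burn-in, it is of order $\sqrt\gamma\,e^{-cr^2}+\gamma^{p/2-1}(1+r)^{-p}$ for smooth strongly convex problems. This strengthens the uniform $\sqrt\gamma$ bound of Wei, Li, Lou and Wu, which needs four moments. Our general inequality requires neither convexity nor Lipschitz stochastic gradients, and it covers every $p>2$. It gives the rate $\sqrt\gamma$ for logistic and quantile regression. We also determine how much continuity this rate requires: it holds over a class of problems exactly when the permitted $L^3$ modulus of continuity of the gradient noise at the optimum is $O(1/\log(1/t))$.

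## 1 Introduction

Online algorithms read each observation once, which makes them natural for large or streaming data sets. To attach a confidence statement to their output, one needs its distribution after finitely many steps. At high confidence levels, this knowledge must be accurate in the tails.

Consider the problem
$$\theta^*=\arg\min_{\theta\in\mathbb R^d}G(\theta),\qquad G(\theta)=\mathbb E\,g(\theta,X),$$
and the SGD recursion [Robbins and Monro, 1951]
$$\theta_k=\theta_{k-1}-\gamma\nabla g(\theta_{k-1},X_k),\qquad k\ge1. \tag{1}$$
The $X_k$ are i.i.d. copies of $X$. We write $\nabla g$ for any jointly measurable unbiased estimate of $\nabla G$, such as a subgradient. For small $\gamma$ and large $n$, the scaled error $W_n=(\theta_n-\theta^*)/\sqrt\gamma$ is close in law to a Gaussian vector $Y$ [Pflug, 1986].

Wei et al. [2025a, Theorem 3.5] quantified this approximation. They assume strong convexity, a locally Lipschitz Hessian, and stochastic gradients that are Lipschitz in $L^p$ for some $p\ge4$. They obtain
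$$\sup_{D\text{ convex}}|\mathbb P(W_n\in D)-\mathbb P(Y\in D)|\le C\big[\sqrt\gamma+(1-\lambda_0\gamma)^{\frac{n-1}2}+\sqrt\gamma\,n(1-\lambda_0\gamma)^{n-1}\big]. \tag{2}$$
Here $\lambda_0$ is at most the smallest eigenvalue of $\nabla^2G(\theta^*)$, and at most twice the strong convexity constant.

The order $\sqrt\gamma$ in (2) is optimal, but the bound has two limitations. First, it cannot resolve probabilities below $\sqrt\gamma$. Second, its assumptions exclude standard models. Logistic regression is not strongly convex, and the stochastic gradient of quantile regression is discontinuous. In the latter model, the remainder of the pathwise linearization behind (2) has size $\gamma^{1/4}$ after scaling. We remove both limitations by comparing transition kernels instead of paths.

### 1.1 Contributions

- **A non-uniform Berry–Esseen bound.** Theorem 3.2 bounds the error on each convex set by a Gaussian term and a polynomial term in the distance to its boundary. To our knowledge, no non-uniform bound of the optimal order in $\gamma$ was previously available for (1).
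- **Weaker assumptions and a smaller transient.** Three moments suffice for the rate $\sqrt\gamma$, and $p\in(2,3)$ moments give $\gamma^{p/2-1}$. Regularity is imposed only at the point $\theta^*$. The transient decays at the exact local rate, without the extra factor $n\gamma$ present in (2).
- **The exact continuity threshold.** Theorem 4.1 shows that our logarithmic continuity condition cannot be weakened. It also shows that the uniform rate, the polynomial term and the transient have the right order.
- **A Nagaev-type inequality without contraction.** Theorem 2.3, our main tool, extends the tail bound of Wei et al. [2025a, Theorem 4.2] to this class of problems.

### 1.2 Other related works

**Gaussian approximation of SGD.** Recent quantitative results include Kong and Srikant [2026], Seo [2026], and Zhang and Xie [2026]. The closest non-uniform bound is due to Wang et al. [2026]. For contractive recursions with additive noise, they bound the error on a half-space at distance $r$ by $O(\gamma^{1/4}\log^{1/2}(1/\gamma)/r)$ after burn-in. They also allow Markovian noise, which we do not treat. The bound (2) rests on the inequality of Shao and Zhang [2022] for nonlinear statistics, whose dimension dependence was improved by Cai et al. [2026].

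**Non-smooth losses.** Zhang et al. [2025] give a Lyapunov analysis of SGD for sub-quadratic objectives. Wei et al. [2025b] prove a central limit theorem for quantile estimation with a constant learning rate, and name its rate as a question for further work. Wei et al. [2026] construct Gaussian couplings for online quantile regression.

**Sums and martingales.** Non-uniform bounds for independent sums go back to Nagaev [1965] and, in several dimensions, Rotar' [1970]. The Gaussian-plus-polynomial form appears in Michel [1976] and Nagaev [1979]. Our proof builds on the inductive replacement method of Bolthausen [1982] and on the Ornstein–Uhlenbeck smoothing of convex sets in Götze [1991]. Bolthausen showed that scalar martingales can lose a logarithm, and that stabilization of the conditional third moments removes it. Renz [1996] relaxed the moment conditions and treated orders between two and three. Our continuity threshold is a counterpart of these results for a nonlinear multivariate recursion. Our lower bound adapts the idea, from this literature, of choosing the conditional law of each increment against a fixed test set.

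### 1.3 Notation

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_p$ for the $L^p$ norm, and $z_+=\max(z,0)$. The vector $Z$ is standard normal. We fix $p>2$ and $\rho\ge1$, and put
$$q=\min(p,3),\qquad \nu=q-2,\qquad \Delta=\theta-\theta^*,\qquad \Delta_k=\theta_k-\theta^*.$$
Unless stated otherwise, $\theta_0$ is deterministic with $|\Delta_0|\le\rho$. The positive constants $c,C,C_0,\gamma_0$ depend only on $d,p,\rho$ and the quantities $\beta,\mu,L,A,S$ below. The values of $c$ and $C$ may change between occurrences.

## 2 Concentration of the iterates

Our first two assumptions control the drift and the size of the stochastic gradient.

**Assumption 2.1** (Dissipativity and moments). *There are $\beta\in[0,1]$ and $\mu,L>0$ such that, for all $\theta$,*
$$\langle\nabla G(\theta),\Delta\rangle\ge\mu|\Delta|^2(1+|\Delta|)^{\beta-1},\qquad \|\nabla g(\theta,X)\|_p\le L(1+|\Delta|)^\beta .$$

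**Assumption 2.2** (Linearization at the optimum). *There is a symmetric matrix $A$, with smallest eigenvalue $\lambda>0$, such that $|\nabla G(\theta)-A\Delta|\le L|\Delta|^{1+\nu}$ for $|\Delta|\le1$.*

Strongly convex problems with $L^p$-Lipschitz stochastic gradients have $\beta=1$. Convex problems satisfying Assumption 2.2, with gradients bounded in $L^p$, have $\beta=0$. Neither assumption requires convexity.

**Theorem 2.3** (Nagaev inequality). *Under Assumptions 2.1 and 2.2, for all $\gamma\le\gamma_0$, $n\ge0$ and $t>0$,*
$$\mathbb P\big(|\Delta_n|\ge C_0e^{-\lambda n\gamma}+t\big)\le Ce^{-ct^2/\gamma}+C\gamma^{p-1}\frac{(1+t)^{1-\beta}}{t^p}.$$

**Remark** (Rate of the tail bound). For $\beta=1$, these are the two leading terms in Wei et al. [2025a, Theorem 4.2]. That proof uses contraction between coupled trajectories. Ours uses a Lyapunov function along one trajectory.

## 3 Non-uniform Berry–Esseen theorem

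### 3.1 Regularity of the gradient noise

Let $\xi(\theta,X)=\nabla G(\theta)-\nabla g(\theta,X)$, and let $S(\theta)$ be its covariance matrix.

**Assumption 3.1** (Covariance at the optimum). *The matrix $S=S(\theta^*)$ is positive definite, and $|S(\theta)-S|\le L|\Delta|^\nu$ for $|\Delta|\le1$.*

This condition concerns an expectation, so it allows $\nabla g(\cdot,x)$ to jump. For $p\ge3$, define the modulus of continuity
$$\omega(t)=\sup_{|\Delta|\le t}\|\xi(\theta,X)-\xi(\theta^*,X)\|_3 .$$
Assumption 2.1 gives $\omega(1)\le C$. We do not assume that $\omega(t)\to0$. Set
$$\eta_\gamma=\begin{cases}\gamma^{p/2-1},&2<p<3,\\[2pt] \sqrt\gamma\,\{1+\omega(\gamma^{1/3})\log(1/\gamma)\},&p\ge3,\end{cases}\qquad\qquad \tau_n=\gamma^{-1/2}e^{-\lambda n\gamma}.$$

### 3.2 Gaussian approximation over convex sets

Let $Y\sim\mathcal N(0,\Gamma)$, where $\Gamma=\int_0^\infty e^{-As}Se^{-As}ds$.

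**Theorem 3.2** (Non-uniform Berry–Esseen bound). *Suppose that Assumptions 2.1, 2.2 and 3.1 hold, that $\gamma\le\gamma_0$, and that $\tau_n\le1$. Let $D$ be a convex Borel set other than $\emptyset$ and $\mathbb R^d$, and let $r=\operatorname{dist}(0,\partial D)$. Then*
$$|\mathbb P(W_n\in D)-\mathbb P(Y\in D)|\le C(\eta_\gamma+\tau_n)e^{-cr^2}+C\gamma^{p/2-1}\frac{(1+\sqrt\gamma\,r)^{1-\beta}}{(1+r)^p}. \tag{3}$$
*If $p\ge3$ and $\omega(t)=O(1/\log(1/t))$ as $t\downarrow0$, then $\eta_\gamma=O(\sqrt\gamma)$.*

Write $\delta_n$ for the supremum of the left side of (3) over all convex Borel sets.

**Corollary 3.3** (Uniform bound). *Suppose that the three assumptions hold and $\gamma\le\gamma_0$.*

*(a) For every $n\ge0$, we have $\delta_n\le C(\eta_\gamma+\tau_n)$.*

*(b) Let $\beta=1$, and let $\theta_0$ be random and independent of the data. With $\lambda'=\min(\lambda,2\mu)$,*
$$\delta_n\le C\eta_\gamma+C(1+\mathbb E|\Delta_0|^p)\,\gamma^{-1/2}e^{-\lambda'n\gamma}.$$

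**Remark** (Comparison with earlier bounds). The proof of (2) uses that $S$ is positive definite. Together with the stated hypotheses of (2), this implies our assumptions with $\beta=1$ and $\omega(t)=O(t)$. Since $\lambda_0\le\lambda'$, part (b) recovers (2) with three moments and a smaller transient. In the same setting, for a bounded initial error and $n\gamma\ge\lambda^{-1}\log(1/\gamma)$, the bound (3) becomes
$$C\sqrt\gamma\,e^{-cr^2}+C\gamma^{p/2-1}(1+r)^{-p}.$$
For $p=4$ and $r$ a large multiple of $\sqrt{\log(1/\gamma)}$, this is $O(\gamma/r^4)$, whereas (2) gives $O(\sqrt\gamma)$. For $p=3$ it is $O(\sqrt\gamma(1+r)^{-3})$. For SGD with independent data, this improves the half-space bound of Wang et al. [2026] in both $\gamma$ and $r$.

**Remark** (Scope). We do not track the dependence of the constants on $d$, and we do not optimize the constant $c$ in the exponent.

## 4 Sharpness of the approximation rate

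All our lower bounds hold already for a one-dimensional quadratic objective. Call a problem *admissible* if:

- $d=1$, $G(\theta)=\theta^2/2$, $S(\theta)\equiv1$ and $\theta_0\in[0,1]$;
- every $g(\cdot,x)$ is infinitely differentiable;
- Assumption 2.1 holds with $\beta=\mu=1$ and $L=\max(2,\|Z\|_p)$.

Admissible problems satisfy all three assumptions with fixed constants.

**Theorem 4.1** (Lower bounds). *Let $\gamma\le\gamma_0$. In (a)–(c), let $n\ge2\gamma^{-1}\log(1/\gamma)$. Each statement below holds for some admissible problem, which may depend on $\gamma$, $n$, $r$ and $\omega_0$. The constants depend only on $p$.*

*(a) Given $p\ge3$ and a nondecreasing $\omega_0:(0,\infty)\to(0,1]$, we have $\omega\le\omega_0$ and*
$$\delta_n\ge c\,\omega_0(\sqrt\gamma)\sqrt\gamma\log(1/\gamma)-C\gamma^{3/4}.$$

*(b) The noise does not depend on $\theta$, and $\delta_n\ge c\gamma^{\nu/2}$.*

*(c) Given $r\ge\sqrt{p\log(1/\gamma)}$, we have $\mathbb P(|W_n|>r)-\mathbb P(|Y|>r)\ge c\gamma^{p/2-1}r^{-p}$.*

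*(d) Given $1\le n\le\gamma^{-2}$, we have $\delta_n\ge c\min(1,\tau_n)$.*

**Remark** (Continuity threshold). Let $p\ge3$. By Corollary 3.3 and part (a), the rate $\sqrt\gamma$ holds after burn-in, uniformly over the problems with $\omega\le\omega_0$, if and only if $\omega_0(t)=O(1/\log(1/t))$. With no continuity condition, the exact worst-case rate is $\sqrt\gamma\log(1/\gamma)$, even for bounded noise.

## 5 Applications

Let $X=(a,b)$, where $\mathbb E|a|^p<\infty$ and $\mathbb Eaa^\top$ is positive definite.

**Logistic regression.** Let $b\in\{-1,1\}$ with $\mathbb P(b\mid a)=(1+e^{-ba^\top\theta^*})^{-1}$, and let $\nabla g=-ba/(1+e^{ba^\top\theta})$. Then $A=S$ is positive definite.

**Quantile regression.** Let $b=a^\top\theta^*+e$ with $\mathbb P(e\le0\mid a)=\alpha\in(0,1)$, and let $\nabla g=a(\mathbf 1\{b\le a^\top\theta\}-\alpha)$. Suppose that the conditional density $f(\cdot\mid a)$ of $e$ is bounded and Lipschitz, uniformly in $a$. Suppose also that $A=\mathbb E[f(0\mid a)aa^\top]$ is positive definite. Here $S=\alpha(1-\alpha)\mathbb Eaa^\top$.

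**Corollary 5.1.** *In both models, (3) holds with $\beta=0$. If $p>3$, then $\eta_\gamma=O(\sqrt\gamma)$.*

Neither objective is strongly convex, so (2) does not apply. Taking any $p\in(2,3)$ covers the logistic model with $t_3$ covariates simulated by Wei et al. [2025a]. Taking $a\equiv1$ gives the rate $\sqrt\gamma$ for the quantile estimator of Wei et al. [2025b], under the stated density condition.

## A Technical Appendices

In Sections A.1–A.4 we take $\theta^*=0$. We decrease $\gamma_0$ whenever needed.

### A.1 Proof of the Nagaev Inequality

Let $H(u)=u(1+u)^{\beta-1}$, which is increasing on $[0,\infty)$. Let $U(\theta)=\langle\nabla G(\theta),\theta\rangle/|\theta|$, with $U(0)=0$. The assumptions give $\mu H(|\theta|)\le U(\theta)\le C|\theta|$ everywhere, and $U(\theta)\ge\lambda|\theta|-L|\theta|^{1+\nu}$ for $|\theta|\le1$.

We first construct a deterministic envelope that shrinks at rate $\lambda$.

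**Lemma A.1.** *There are $F:[0,\rho]\to[0,\lambda\rho]$ and $c_0>0$ such that, for $a\in[0,\rho]$ and $u=|\theta|-a$,*
$$U(\theta)-F(a)\ge c_0H(u)\ \text{ if }u\ge0,\qquad U(\theta)-F(a)\ge\lambda u\ \text{ if }u<0.$$
*The sequence $a_0=\rho$, $a_{k+1}=a_k-\gamma F(a_k)$ stays in $[0,\rho]$ and satisfies $a_k\le C_0e^{-\lambda k\gamma}$.*

*Proof.* Choose $a_*\in(0,1]$ with $4La_*^\nu\le\lambda$. For $a\ge0$ put
$$F(a)=\int_0^a\frac{\lambda\,dv}{1+\kappa v^\nu},$$
where $\kappa\ge4L/\lambda$ is so large that $F(\rho+1)\le\mu H(a_*)/2$. For $v\le a_*$ we have $F'(v)\le\lambda-2Lv^\nu$. Hence $F(a)\le\lambda a-La^{1+\nu}$ for $a\le a_*$.

It follows that $U(\theta)\ge F(|\theta|)$ whenever $|\theta|\le\rho+1$. Both inequalities hold in this range, because $c\le F'\le\lambda$ on $[0,\rho+1]$ and $H(u)\le u$. For $|\theta|>\rho+1$, we have $U(\theta)-F(a)\ge\mu H(|\theta|)/2\ge\mu H(u)/2$.

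On $[0,\rho]$ we have $\max\{ca,\lambda a(1-\kappa a^\nu)\}\le F(a)\le\lambda a$. This gives first $0\le a_k\le\rho e^{-ck\gamma}$, and then
$$a_k\le\rho\exp\Big(-\lambda k\gamma+\lambda\kappa\gamma\sum_{j\ge0}a_j^\nu\Big)\le C_0e^{-\lambda k\gamma}.\qquad\square$$

The Lyapunov function is exponential on the left and polynomial on the right.

**Lemma A.2.** *For $\ell>0$, let $V(z)=\{\ell\log(1+e^{z/\ell})\}^p$. With constants depending only on $p$,*
$$V(z)\ge z_+^p,\qquad V'(z)\ge\frac{cV(z)}{\ell+z_+},\qquad V(z)+|z|V'(z)\le C\ell^pe^{-|z|/\ell}\quad(z\le0),$$
*and for all real $z,w$,*
$$V(z+w)\le V(z)+V'(z)\Big(w+\frac{Cw^2}{\ell+z_+}\Big)+C|w|^p. \tag{4}$$

*Proof.* By scaling, take $\ell=1$. For $j=0,1,2$, the derivative $V^{(j)}(z)$ is positive. It is comparable to $e^{pz}$ for $z\le0$, and to $(1+z)^{p-j}$ for $z\ge0$. Together with $\log(1+e^z)\ge z_+$, this gives the first three claims.

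If $|w|\le1+z_+$, then $V''\le CV'(z)/(1+z_+)$ between $z$ and $z+w$. Otherwise $V''\le C|w|^{p-2}$ there. Taylor's formula gives (4). $\square$

*Proof of Theorem 2.3.* Let $\bar t=\min(t,1)$, and let $K\ge8$ be a constant fixed below. Take $\gamma_0\le K^{-2}$. We may assume $\bar t\ge K\sqrt\gamma$, since otherwise the bound is trivial for large $C$. Use Lemma A.2 with $\ell=K\gamma/\bar t$, so that $\ell\le\sqrt\gamma\le\bar t/K$. Put
$$|\theta|_\gamma=(|\theta|^2+\gamma)^{1/2},\qquad z_k=|\theta_k|_\gamma-a_k-\bar t/2,\qquad J=\gamma^{p-1}+\bar t^{\,p}e^{-\bar t^2/(4K\gamma)}.$$

**Step 1: a drift inequality.** Condition on $\theta_k=\theta$, and write $z=z_k$ and $w=z_{k+1}-z_k$. Since $1+|\theta|\le C(1+z_+)$, we have $\|w\|_p\le C\gamma(1+z_+)^\beta$. By concavity of the square root,
$$\mathbb Ew\le\gamma F(a_k)-\gamma U(\theta)\frac{|\theta|}{|\theta|_\gamma}+\frac{\gamma^2L^2(1+|\theta|)^{2\beta}}{2|\theta|_\gamma}\le-\gamma\{U(\theta)-F(a_k)\}+C\gamma^{3/2}(1+z_+)^\beta .$$
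The second inequality uses $U(\theta)\le C|\theta|$, $|\theta|_\gamma-|\theta|\le\sqrt\gamma$ and $(1+|\theta|)/|\theta|_\gamma\le2/\sqrt\gamma$. Also $\mathbb Ew^2/(\ell+z_+)\le C\gamma^2(1+z_+)^\beta/\ell$. Hence (4) gives
$$\mathbb EV(z_{k+1})\le V(z)-\gamma V'(z)B+C\gamma^p(1+z_+)^{p\beta}, \tag{5}$$
where
$$B=U(\theta)-F(a_k)-C_1(\bar t/K)(1+z_+)^\beta$$
and $C_1$ does not depend on $K$. Fix $K=\max(8,32C_1/c_0)$. Note that $u=|\theta|-a_k\ge z+3\bar t/8$.

Suppose first that $z\ge-\bar t/4$. Then $u\ge z_++\bar t/8\ge(\bar t/8)(1+z_+)$, and Lemma A.1 yields
$$B\ge\tfrac{c_0}4(z_++\bar t/8)(1+z_+)^{\beta-1}.$$
As $\ell\le\bar t/8$, we get $V'(z)B\ge cV(z)(1+z_+)^{\beta-1}$. Since $p\beta\le p+\beta-1$, the last term of (5) is at most $C\gamma^p+C\gamma^pV(z)(1+z_+)^{\beta-1}$. Its second part is absorbed by the drift for small $\gamma$.

Suppose next that $z<-\bar t/4$. Then $B\ge-C|z|$ by Lemma A.1, and $V(z)+|z|V'(z)\le CJ$ by Lemma A.2.

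In both cases, for some $c_1>0$,
$$\mathbb E[V(z_{k+1})\mid\theta_k]\le V(z_k)\big\{1-c_1\gamma(1+(z_k)_+)^{\beta-1}\big\}+C\gamma J. \tag{6}$$

**Step 2: iteration.** Let $\alpha=c_1\gamma(1+t)^{\beta-1}/p$ and $R_m=(t/2)(1+m\alpha)$. Since $1+R_{m+1}\le(1+t)(1+(m+1)\alpha)$,
$$\Big(\frac{R_m}{R_{m+1}}\Big)^p\ge1-\frac{p\alpha}{1+(m+1)\alpha}\ge1-c_1\gamma(1+R_{m+1})^{\beta-1}. \tag{7}$$
Put $Q_k=\min\{1,V(z_k)/R_{n-k}^p\}$. If $Q_k<1$, then $(z_k)_+\le R_{n-k}$, so (6) and (7) give
$$\mathbb E[Q_{k+1}\mid\theta_k]\le Q_k+C\gamma JR_{n-k-1}^{-p}.$$
This also holds when $Q_k=1$. Since $z_0<-\bar t/4$, we have $Q_0\le CJt^{-p}$.

The event $|\theta_n|\ge a_n+t$ forces $z_n\ge R_0$, and hence $Q_n=1$. Its probability is therefore at most
$$CJt^{-p}\Big(1+\gamma\sum_{m\ge0}(1+m\alpha)^{-p}\Big)\le CJt^{-p}(1+t)^{1-\beta}.$$
For $t\le1$ this is the claimed bound. For $t>1$, use $J\le C\gamma^{p-1}$. $\square$

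### A.2 Smoothing of Convex Sets

Fix $D$ as in Theorem 3.2. Write $r(y)=\operatorname{dist}(y,\partial D)$, so that $r=r(0)$. For $u>0$, the sets
$$D^{u}=\{x:\operatorname{dist}(x,D)\le u\},\qquad D^{-u}=\{x:\operatorname{dist}(x,D^c)>u\}$$
are convex, and $\{y:r(y)\le u\}=D^u\setminus D^{-u}$.

We use the Gaussian shell bound [Ball, 1993; Raič, 2019]: for every convex $D$ and $u>0$, one has $\mathbb P(Z\in D^u\setminus D^{-u})\le C_du$, with $C_d$ depending only on $d$. It implies
$$\mathbb E\big[(1+|Y|)^2\,\mathbf 1\{r(e^{-As}Y)\le u\}\big]\le Cue^{-cr^2},\qquad 0\le s\le2,\ \ 0<u\le2. \tag{8}$$
Indeed, $|Y|\ge r-2$ on this event. Moreover, $(1+|x|)^2$ times the density of $Y$ is at most $Ce^{-c|x|^2}$ times the density of $\sqrt2Y$. The shell bound applies to $\sqrt2e^{-As}Y$ after a linear change of variables.

Let $\zeta$ have a fixed smooth density supported in the unit ball, and let $0<\epsilon\le1$. Define $h^\pm(x)=\mathbb P(x+\epsilon\zeta\in D^{\pm\epsilon})$. Then
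$$h^-\le\mathbf 1_D\le h^+,\qquad h^+-h^-\le\mathbf 1\{r(\cdot)\le2\epsilon\}. \tag{9}$$
From now on, $h$ is either of these functions, and $D'$ is the corresponding set $D^{\pm\epsilon}$.

**Lemma A.3.** *Let $0\le\sigma'\le1$, and let $\Sigma$ be a covariance matrix with eigenvalues in $[c\sigma'^2,C\sigma'^2]$. Put $\sigma=\max(\epsilon,\sigma')$, $\varsigma=\sigma+r(y)$, and*
$$f(y)=\mathbb Eh(y+\Sigma^{1/2}Z),\qquad \mathcal R(y,w)=f(y+w)-f(y)-\nabla f(y)^\top w-\tfrac12w^\top\nabla^2f(y)w.$$
*Then:*

*(i) $|\nabla^jf(y)|\le C\varsigma^{-j}e^{-cr(y)^2}$ for $j=1,2,3$.*

*(ii) $|\mathcal R(y,w)|\le C(|w|/\varsigma)^qe^{-cr(y)^2}+\mathbf 1\{2|w|>\varsigma\}$.*

*(iii) $|\nabla_w\mathcal R(y,w)|\le C|w|^2\sigma^{-1}\varsigma^{-2}$.*

*(iv) If the laws of $Y_1$ and $Y_2$ differ by at most $\delta$ on all convex Borel sets, then $|\mathbb E\mathcal R(Y_1,w)-\mathbb E\mathcal R(Y_2,w)|\le C|w|^3\sigma^{-3}\delta$.*

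*Proof.* Let $\pi$ be the density of the independent sum $\Sigma^{1/2}Z+\epsilon\zeta$. Differentiate the Gaussian factor of this convolution if $\sigma'\ge\epsilon$, and the other factor otherwise. This gives
$$\int|\nabla^j\pi(z)|e^{c|z|^2/\sigma^2}dz\le C\sigma^{-j},\qquad \nabla^jf(y)=(-1)^j\int\mathbf 1_{D'}(y+z)\nabla^j\pi(z)\,dz. \tag{10}$$
We have $\int\nabla^j\pi=0$, and $\mathbf 1_{D'}(y+z)=\mathbf 1_D(y)$ for $|z|<r(y)-\epsilon$. Thus $|\nabla^jf(y)|\le C\sigma^{-j}e^{-cr(y)^2/\sigma^2}$. This implies (i), since $\sigma\le1$.

Suppose that $2|w|\le\varsigma$. On the segment from $y$ to $y+w$, we have $\sigma+r(\cdot)\ge\varsigma/2$ and $r(\cdot)\ge(r(y)-1)/2$. So $|\nabla^3f|\le C\varsigma^{-3}e^{-cr(y)^2}$ there, and Taylor's formula gives (ii) and (iii).

Suppose that $2|w|>\varsigma$. Bounding each term separately, with $0\le f\le1$, gives
$$|\mathcal R|\le1+C\big(|w|/\varsigma+|w|^2/\varsigma^2\big)e^{-cr(y)^2},\qquad|\nabla_w\mathcal R|\le C\sigma^{-1}+C|w|\varsigma^{-2}.$$
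These again imply (ii) and (iii).

For (iv), write $\mathcal R(y,w)=\frac12\int_0^1(1-t)^2\nabla^3f(y+tw)[w,w,w]\,dt$. Then apply (10), noting that translates of $D'$ are convex. $\square$

### A.3 Proof of the Non-uniform Berry–Esseen Inequality

Let $N=\lceil\log(1/\gamma)/(\lambda\gamma)\rceil$ and $\chi=\nu^2/12$. Given $n$, put $s_k=(n-k-1)\gamma$ for $0\le k<n$. Call $k$ *late* if $s_k<1$, and let $\bar\delta_n$ be the largest $\delta_k$ over late $k$.

The next proposition will be used twice. A smoothing width of order $\sqrt\gamma$ gives the uniform bound. A width that grows with $r$ then gives the non-uniform one.

**Proposition A.4.** *If $n\le N$, $\tau_n\le1$ and $\sqrt\gamma\le\epsilon\le1$, then*
$$\begin{aligned}|\mathbb P(W_n\in D)-\mathbb P(Y\in D)|\le{}&C(\epsilon+\eta_\gamma+\tau_n)e^{-cr^2}+C\gamma^{p/2-1}(1+r)^{-p}\\&+C\gamma^\chi(\eta_\gamma+\tau_n)+C\{(\sqrt\gamma/\epsilon)^\nu+\gamma^\chi\}\bar\delta_n .\end{aligned} \tag{11}$$

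*Proof.* By (8) and (9), it suffices to bound $|\mathbb Eh(W_n)-\mathbb Eh(Y)|$ by the right side of (11).

**Step 1: telescoping.** Let $\Gamma_s=\int_0^se^{-At}Se^{-At}dt$. Its eigenvalues are comparable to $\min(s,1)$. The operators $T_sh(x)=\mathbb Eh(e^{-As}x+\Gamma_s^{1/2}Z)$ form a Markov semigroup that preserves the law of $Y$.

Let $f_k$ and $\mathcal R_k$ be as in Lemma A.3 with $\Sigma=\Gamma_{s_k}$. The corresponding width is $\sigma_k=\max\{\epsilon,\sqrt{\min(s_k,1)}\}$. Put $M_k=e^{-A(n-k)\gamma}$, and define the increments
$$I(x)=x-\sqrt\gamma\,\nabla g(\sqrt\gamma x,X)-e^{-A\gamma}x,\qquad I^*=\sqrt\gamma\,\xi(0,X),\qquad I^\circ=\Gamma_\gamma^{1/2}Z.$$
Summing the differences $\mathbb ET_{s_k}h(W_{k+1})-\mathbb ET_\gamma T_{s_k}h(W_k)$ gives
$$\mathbb Eh(W_n)-\mathbb Eh(Y)=\{T_{n\gamma}h(W_0)-\mathbb ET_{n\gamma}h(Y)\}+\sum_{k<n}\mathbb Ee_k(W_k), \tag{12}$$
where
$$e_k(x)=\mathbb Ef_k\big(M_kx+e^{-As_k}I(x)\big)-\mathbb Ef_k\big(M_kx+e^{-As_k}I^\circ\big).$$

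Since $\tau_n\le1$, we have $n\gamma\ge2$ for small $\gamma$. So $T_{n\gamma}h(x)=f(M_0x)$, where $f$ satisfies Lemma A.3 with $\sigma=1$. We have $|M_0W_0|\le\rho\tau_n\le\rho$ and $\mathbb E|M_0Y|\le C\sqrt\gamma\,\tau_n$. Comparing both terms in braces with $f(0)$ gives
$$|T_{n\gamma}h(W_0)-\mathbb ET_{n\gamma}h(Y)|\le C\tau_n(e^{-cr^2}+\sqrt\gamma). \tag{13}$$

We also record the following sums, which follow by integral comparison and $\epsilon\ge\sqrt\gamma$:
$$\gamma\sum_{k\text{ late}}\sigma_k^{-j}\le\begin{cases}C,&j<2,\\ C\log(1/\gamma),&j=2,\\ C\epsilon^{-\nu},&j=2+\nu.\end{cases} \tag{14}$$

**Step 2: the one-step error.** Let $\bar\rho=C_0+1$. By Assumption 2.1, the inequalities in Assumptions 2.2 and 3.1 extend to $|\theta|\le\bar\rho$ with a larger constant. Also
$$I(x)=\mathbb EI(x)+\sqrt\gamma\,\xi(\sqrt\gamma x,X),\qquad \Gamma_\gamma=\gamma S+O(\gamma^2).$$
For $\sqrt\gamma|x|\le\bar\rho$, we have $|\mathbb EI(x)|\le C\gamma^2|x|+C\gamma^{q/2}|x|^{1+\nu}\le C\sqrt\gamma$. Hence, in this range,
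$$\|I(x)\|_p\le C\sqrt\gamma,\qquad|\mathbb EI(x)|+|\mathbb EI(x)I(x)^\top-\Gamma_\gamma|\le C\gamma^{q/2}(1+|x|)^{1+\nu}. \tag{15}$$

Write $y=M_kx$ and $\varsigma=\sigma_k+r(y)$. Expanding $f_k$ to second order at $y$ gives
$$e_k(x)=\mathcal T_k(x)+\mathbb E\mathcal R_k(y,e^{-As_k}I(x))-\mathbb E\mathcal R_k(y,e^{-As_k}I^\circ).$$
By (15) and Lemma A.3(i),
$$|\mathcal T_k(x)|\le C\gamma^{q/2}e^{-\lambda s_k}(1+|x|)^{1+\nu}(\varsigma^{-1}+\varsigma^{-2})e^{-cr(y)^2}.$$

When $p\ge3$, taking absolute values of the remainders would lose a logarithm. We therefore separate the part in which the noise is frozen at the optimum. For $p\ge3$ and late $k$, set
$$e_k^*(x)=\mathbb E\mathcal R_k(y,e^{-As_k}I^*)-\mathbb E\mathcal R_k(y,e^{-As_k}I^\circ).$$
In all other cases set $e_k^*=0$. For every $x$, we have $|e_k(x)|\le1$ and $|e_k^*(x)|\le C\gamma^{3/2}\sigma_k^{-3}\le C$.

Now let $\sqrt\gamma|x|\le\bar\rho$. If $\varsigma\ge1$, bound the indicator in Lemma A.3(ii) by $(2|w|/\varsigma)^p$. Since $\varsigma\ge(1+r(y))/2$, we get $|e_k-e_k^*|\le CB_k$, where
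$$B_k(x)=e^{-\lambda s_k}\big\{\gamma^{q/2}(1+|x|)^{1+\nu}e^{-cr(y)^2}+\gamma^{p/2}(1+r(y))^{-p}\big\}.$$
If $\varsigma<1$, then $k$ is late and $r(y)<1$. Bounding the indicator by $(2|w|/\varsigma)^q$ gives
$$|e_k(x)-e_k^*(x)|\le C\gamma^{q/2}\{(1+|x|)^2+\sigma_k^{-\nu}\}\,\varsigma^{-2}. \tag{16}$$

This can be improved for $|x|\le R:=\gamma^{-\nu/6}$. Put $\bar\omega=1$ if $p<3$, and $\bar\omega=\omega(\gamma^{1/3})+\gamma^{2/3}$ if $p\ge3$. In the latter case, (15) gives $\|I(x)-I^*\|_3\le C\sqrt\gamma\,\bar\omega$ for $|x|\le R$. Lemma A.3(iii) and Hölder's inequality then yield
$$\mathbb E\big|\mathcal R_k(y,e^{-As_k}I(x))-\mathcal R_k(y,e^{-As_k}I^*)\big|\le C\gamma^{3/2}\bar\omega\,\sigma_k^{-1}\varsigma^{-2}.$$
Thus, for every $p>2$, when $\varsigma<1$ and $|x|\le R$,
$$|e_k(x)-e_k^*(x)|\le C\gamma^{q/2}\{(1+|x|)^2+\bar\omega\,\sigma_k^{-\nu}\}\,\varsigma^{-2}. \tag{17}$$

**Step 3: terms controlled by concentration.** Let $\Omega_k=\{|\theta_k|\le\bar\rho\}$ and $\Xi_k=(|W_k|-C_0\tau_k)_+$. Theorem 2.3 gives $\mathbb P(\Omega_k^c)\le C\gamma^{p-1}$. For $u\ge0$, it also gives the first bound below, and the second follows by integration:
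$$\begin{aligned}\mathbb P(\Xi_k\ge u,\ \Omega_k)&\le Ce^{-cu^2}+C\gamma^{p/2-1}(1+u)^{-p},\\ \mathbb E[(1+\Xi_k)^2;\ \Xi_k\ge u,\ \Omega_k]&\le Ce^{-cu^2}+C\gamma^{p/2-1}(1+u)^{2-p}.\end{aligned} \tag{18}$$

We bound $\sum_k\mathbb E|e_k(W_k)-e_k^*(W_k)|$ region by region. The events $\Omega_k^c$ contribute at most
$$CN\gamma^{p-1}\le C\gamma^\nu\log(1/\gamma)\le C\gamma^\chi\eta_\gamma. \tag{19}$$

Next consider $\Omega_k\cap\{\varsigma\ge1\}$. Since $e^{-\lambda(n-k)\gamma}\tau_k=\tau_n\le1$, we have $|M_kW_k|\le C_0+\Xi_k$. So $r(M_kW_k)\ge r/2-C_0$ when $\Xi_k<r/2$. Also $(1+|W_k|)^{1+\nu}\le C(1+\tau_k^{1+\nu})(1+\Xi_k)^2$. Using (18) with $u=0$ and $u=r/2$,
$$\mathbb E[B_k(W_k);\Omega_k]\le Ce^{-\lambda s_k}\big\{\gamma^{q/2}(1+\tau_k^{1+\nu})(e^{-cr^2}+\gamma^{\nu/2})+\gamma^{p/2}(1+r)^{-p}\big\}.$$
Moreover, $\gamma^{q/2}e^{-\lambda s_k}\tau_k^{1+\nu}\le C\tau_n\gamma e^{-\nu\lambda k\gamma}$. The total contribution of this region is therefore at most
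$$C(\gamma^{\nu/2}+\tau_n)(e^{-cr^2}+\gamma^{\nu/2})+C\gamma^{p/2-1}(1+r)^{-p}. \tag{20}$$

On $\Omega_k\cap\{\varsigma<1,\ |W_k|>R\}$, the index $k$ is late. Hence $\tau_k\le C$ and $\Xi_k\ge R/2$. By (16), (18) and (14), this region contributes at most
$$C\sum_{k\text{ late}}\gamma^{q/2}\sigma_k^{-q}\cdot\gamma^{\nu/2}R^{-\nu}\le C\gamma^{\nu/2}R^{-\nu}\le C\gamma^\chi\eta_\gamma. \tag{21}$$

**Step 4: the boundary layer.** The remaining region is $\{\varsigma<1,\ |W_k|\le R\}$. For $j\in\{0,2\}$,
$$(1+|x|)^j\mathbf 1\{|x|\le R\}=(1+R)^j\mathbf 1\{|x|\le R\}-\int_0^Rj(1+t)^{j-1}\mathbf 1\{|x|\le t\}\,dt.$$
The intersection of a ball with $\{x:r(M_kx)\le u\}$ is a difference of two nested convex sets. We may therefore replace $W_k$ by $Y$ and apply (8). For late $k$ and $0<u\le1$, this gives
$$\mathbb E[(1+|W_k|)^j;\ |W_k|\le R,\ r(M_kW_k)\le u]\le Cue^{-cr^2}+CR^j\delta_k.$$
Now use the identity, valid for $v\ge0$,
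$$\frac{\mathbf 1\{v\le1\}}{(\sigma+v)^2}=\frac{\mathbf 1\{v\le1\}}{(\sigma+1)^2}+\int_0^1\frac{2\cdot\mathbf 1\{v\le u\}}{(\sigma+u)^3}\,du.$$
It yields
$$\mathbb E[(1+|W_k|)^j\varsigma^{-2};\ |W_k|\le R,\ \varsigma<1]\le C\sigma_k^{-1}e^{-cr^2}+C\sigma_k^{-2}R^j\delta_k.$$
By (17) and (14), the boundary layer contributes at most
$$\begin{aligned}&C\gamma^{q/2}\sum_{k\text{ late}}\Big\{(\sigma_k^{-1}+\bar\omega\sigma_k^{-1-\nu})e^{-cr^2}+(R^2\sigma_k^{-2}+\bar\omega\sigma_k^{-2-\nu})\bar\delta_n\Big\}\\&\qquad\le C\eta_\gamma e^{-cr^2}+C\big\{\gamma^{\nu/6}\log(1/\gamma)+(\sqrt\gamma/\epsilon)^\nu\big\}\bar\delta_n.\end{aligned} \tag{22}$$
The sum of $\sigma_k^{-1-\nu}$ produces a logarithm only when $\nu=1$, and it then carries the factor $\bar\omega$.

**Step 5: the frozen part.** Let $p\ge3$ and let $k$ be late. For fixed $w$, Lemma A.3(iv) gives
$$|\mathbb E\mathcal R_k(M_kW_k,w)-\mathbb E\mathcal R_k(M_kY,w)|\le C|w|^3\sigma_k^{-3}\delta_k.$$
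The quantity $\mathbb E\mathcal R_k(M_kY,w)$ is the Taylor remainder at $0$ of the function $z\mapsto\mathbb Ef_k(z+M_kY)$. This function has the form in Lemma A.3 with $\Sigma=\Gamma_{s_k}+M_k\Gamma M_k$, whose eigenvalues are of order one. Part (ii) with $\sigma=1$ gives
$$|\mathbb E\mathcal R_k(M_kY,w)|\le C|w|^3e^{-cr^2}+C|w|^p(1+r)^{-p}.$$
The laws of $I^*$ and $I^\circ$ do not depend on $x$. We may thus integrate both bounds over $w=e^{-As_k}I^*$ and $w=e^{-As_k}I^\circ$. Summing with (14),
$$\sum_k|\mathbb Ee_k^*(W_k)|\le C\sqrt\gamma\,e^{-cr^2}+C\gamma^{p/2-1}(1+r)^{-p}+C(\sqrt\gamma/\epsilon)\bar\delta_n. \tag{23}$$
Inserting (13) and (19)–(23) into (12) proves (11). $\square$

*Proof of Theorem 3.2.*

**The uniform bound for $n\le N$.** Let $\Lambda=\max_{0\le k\le N}\delta_k/(\eta_\gamma+\tau_k)$, which is finite. Indices with $\tau_k>1$ have ratio at most one.

If $\tau_n\le1$, then $\bar\delta_n\le e^{2\lambda}\Lambda(\eta_\gamma+\tau_n)$. Take $\epsilon=K\sqrt\gamma$ in (11), with $K\ge1$, and take the supremum over $D$. This gives
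$$\Lambda\le\max\{1,\ CK+C(K^{-\nu}+\gamma^\chi)\Lambda\}.$$
Choose $K$ large and then $\gamma_0$ small, so that $K\sqrt{\gamma_0}\le1$ and the coefficient of $\Lambda$ on the right is at most $1/2$. Then $\Lambda\le C$. In particular, $\bar\delta_n\le C(\eta_\gamma+\tau_n)$.

**Distant boundaries.** The open ball of radius $r$ about $0$ lies either inside $D$ or outside $D$. So the left side of (3) is at most $\mathbb P(|W_n|\ge r)+\mathbb P(|Y|\ge r)$. For $r\ge2C_0$ and any $n$ with $\tau_n\le1$, Theorem 2.3 bounds this by
$$Ce^{-c_2r^2}+C\gamma^{p/2-1}r^{-p}(1+\sqrt\gamma\,r)^{1-\beta}$$
for some $c_2>0$. If $c_2r^2\ge\log(1/\gamma)$, then $r\ge\max(1,2C_0)$ for small $\gamma$, and $e^{-c_2r^2}\le\sqrt\gamma\,e^{-c_2r^2/2}$. This proves (3) in that range.

**Nearer boundaries.** Suppose that $c_2r^2<\log(1/\gamma)$ and $n\le N$. Let $c_3=\min(c,c_2)/2$, with $c$ as in (11), and choose
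$$\epsilon=\sqrt\gamma\,e^{c_3r^2}\in[\sqrt\gamma,1].$$
Then
$$\epsilon e^{-cr^2}\le\sqrt\gamma\,e^{-cr^2/2},\qquad(\sqrt\gamma/\epsilon)^\nu=e^{-\nu c_3r^2},\qquad\gamma^\chi\le e^{-\chi c_2r^2}.$$
With the bound on $\bar\delta_n$, (11) gives (3). The theorem is now proved for all $n\le N$ and every $\rho\ge1$.

**Long runs.** Let $n>N$ and $c_2r^2<\log(1/\gamma)$. Condition on $\theta_{n-N}$. On $\{|\theta_{n-N}|\le\bar\rho\}$, apply the result for $N$ steps with $\bar\rho$ in place of $\rho$, noting that $\tau_N\le\sqrt\gamma\le\eta_\gamma$. By Theorem 2.3, the complementary event has probability at most $C\gamma^{p-1}\le C\sqrt\gamma\,e^{-c_2r^2/2}$. This completes the proof. $\square$

*Proof of Corollary 3.3.* Part (a) follows from (3) if $\tau_n\le1$, and is trivial otherwise.

For (b), let $T=\min\{k:|\theta_k|\le1\}$ and $\lambda''=(p+2)\mu/2$, so that $\lambda'<\lambda''<p\mu$. For $|\theta|\ge1$, Taylor's formula and Assumption 2.1 give
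$$\mathbb E|\theta-\gamma\nabla g(\theta,X)|^p\le(1-p\mu\gamma+C\gamma^2)|\theta|^p\le e^{-\lambda''\gamma}|\theta|^p.$$
Hence $\mathbb P(T>k)\le e^{-\lambda''k\gamma}\mathbb E|\theta_0|^p$, and so $\mathbb Ee^{\lambda'\gamma T}\le1+C\,\mathbb E|\theta_0|^p$.

Apply (a) with $\rho=1$ at time $T$. The conditional error is at most $C(\eta_\gamma+\gamma^{-1/2}e^{-\lambda'(n-T)\gamma})$. This bound is trivially valid when $T>n$ as well. Taking expectations proves (b). $\square$

### A.4 Proof of the Lower Bounds

In all examples $\nabla g(\theta,X)=\theta-\xi(\theta,X)$, so that $\Gamma=1/2$. Put $b_m=(1-\gamma)^m$, and let $\Phi$ be the standard normal distribution function.

*Proof of Theorem 4.1(a).* We arrange that the value of the iterate determines the time index. The skewness of the noise can then be chosen separately at each step.

**The noise.** Let $X$ take the values $-\sqrt2,0,\sqrt2$ with probabilities $1/4,1/2,1/4$. For $|\alpha|\le1/2$, put
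$$\xi_\alpha=\sqrt{1-\alpha^2}\,X+\alpha(X^2-1).$$
Then
$$\mathbb E\xi_\alpha=0,\quad\mathbb E\xi_\alpha^2=1,\quad\mathbb E\xi_\alpha^3=3\alpha(1-\alpha^2),\quad|\xi_\alpha|\le2,\quad|\xi_\alpha-\xi_0|\le2|\alpha|.$$
Let $\bar\alpha=\omega_0(\sqrt\gamma)/2$, and let $\mathcal Z$ be the finite set of values of $\xi_0$ and $\xi_{\pm\bar\alpha}$. Define the finite sets
$$E_k=\Big\{b_k\theta_0+\gamma\sum_{i=1}^kb_{k-i}z_i:\ z_1,\dots,z_k\in\mathcal Z\Big\},\qquad 0\le k<n.$$
The $b_k$ are distinct, so these sets are pairwise disjoint for all but finitely many $\theta_0$. Fix such a $\theta_0\in(0,1)$.

**The test function.** Let $\epsilon=\gamma^{1/8}$ and $h(x)=\Phi((2-x)/\epsilon)$. This is a mixture of indicators of half-lines, so $|\mathbb Eh(W_n)-\mathbb Eh(Y)|\le\delta_n$. Let $Q$ be the transition operator of $x\mapsto(1-\gamma)x+\sqrt\gamma Z$. Then
$$Q^mh(x)=\Phi\Big(\frac{2-b_mx}{v_m}\Big),\qquad v_m^2=\epsilon^2+\gamma\sum_{i<m}b_i^2.$$
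Put $\Psi_m(x)=(Q^mh)'''((1-\gamma)x)$.

**The loss.** Choose a smooth function $\alpha:\mathbb R\to[-\bar\alpha,\bar\alpha]$ that vanishes on $(-\infty,\sqrt\gamma]$ and satisfies
$$\alpha(\theta)=\bar\alpha\operatorname{sign}\Psi_{n-k-1}(\theta/\sqrt\gamma)\qquad\text{for }\theta\in E_k,\ \theta>\sqrt\gamma.$$
This is possible because values are prescribed at finitely many distinct points. Set $g(\theta,X)=\theta^2/2-\int_0^\theta\xi_{\alpha(t)}\,dt$.

This problem is admissible. We have $\omega(t)=0$ for $t\le\sqrt\gamma$, and $\omega(t)\le2\bar\alpha$ for all $t$. Hence $\omega\le\omega_0$. By induction, $\theta_k\in E_k$ for $k<n$.

**The estimate.** Telescope as in (12), with $Q$ in place of $T_\gamma$, and expand to third order. The first two moments of the increments agree. The fourth-order remainders sum to at most
$$C\gamma^2\sum_{m\ge0}b_m^4v_m^{-4}\le C\gamma\epsilon^{-2}=C\gamma^{3/4}.$$
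Since $b_n\le\gamma^2$, we also have $|Q^nh(W_0)-\mathbb Eh(Y)|\le C\gamma$. Every third-order term is nonnegative by construction. Therefore
$$\delta_n\ge\tfrac38\bar\alpha\gamma^{3/2}\sum_{k<n}\mathbb E\big[|\Psi_{n-k-1}(W_k)|;\ W_k>1\big]-C\gamma^{3/4}.$$

Let $m=n-k-1\le1/\gamma$. The interval $\{x:0\le b_{m+1}x-2\le v_m/2\}$ lies in $[2,C]$, and $|\Psi_m|\ge cv_m^{-3}$ on it. The probability that $W_k$ falls in this interval is at least $cv_m-\delta_k$. Corollary 3.3 gives $\delta_k\le C\sqrt\gamma\log(1/\gamma)$, while $v_m\ge\gamma^{1/8}$. So this probability is at least $cv_m/2$.

The sum over $k$ is thus at least
$$c\sum_{m\le1/\gamma}(\epsilon^2+m\gamma)^{-1}\ge c\gamma^{-1}\log(1/\gamma),$$
which proves (a). $\square$

*Proof of Theorem 4.1(b)–(d).* These are standard arguments for independent sums. In each case the noise $\xi$ does not depend on $\theta$.

For $J>1$, let $\xi^{(J)}$ be symmetric, with $|\xi^{(J)}|=J$ with probability $J^{-p}$. Otherwise, let $|\xi^{(J)}|$ equal the constant in $[0,1]$ that makes the variance one. Then $\mathbb E|\xi^{(J)}|^p\le2$.

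In (b) and (c) take $\theta_0=0$. Then $W_n$ is a weighted sum of independent copies of $\xi$, with weights $t_m=\sqrt\gamma\,b_m$ for $m<n$.

(b) We have $\sum t_m^2=1/2+O(\gamma)$ and $\sum t_m^4=O(\gamma)$. Hence $\mathbb Ee^{iW_n}=\exp\{-1/4+\Theta+O(\gamma)\}$, where
$$\Theta=\sum_{m<n}\mathbb E\big[e^{it_m\xi}-1-it_m\xi+t_m^2\xi^2/2\big]=O(\gamma^{\nu/2}).$$
For $p\ge3$, take $\xi=\xi_{1/2}$. Then $\Theta=-\frac i6\mathbb E\xi^3\sum t_m^3+O(\gamma)$, so $|\Theta|\ge c\sqrt\gamma$.

For $p<3$, take $\xi=\xi^{(J)}$ with $J=\gamma^{-1/2}$. Since $\cos x-1+x^2/2\ge0$,
$$\Theta\ge\gamma^{p/2}\sum_{m<n}(\cos b_m-1+b_m^2/2)\ge c\gamma^{p/2-1}.$$

In both cases, Theorem 3.2 gives, for every $K\ge1$,
$$c\gamma^{\nu/2}\le|\mathbb Ee^{iW_n}-\mathbb Ee^{iY}|\le\int|\mathbb P(W_n\le x)-\mathbb P(Y\le x)|\,dx\le2K\delta_n+C\gamma^{\nu/2}/K.$$
Taking $K$ large proves (b).

(c) Take $\xi=\xi^{(J)}$ with $J=5r/\sqrt\gamma$. For $m\le1/\gamma$, we have $b_m\ge1/4$ and so $t_mJ>r$. Lévy's inequality states that $\mathbb P(|\sum_mV_m|>r)\ge\frac12\mathbb P(\max_m|V_m|>r)$ for independent symmetric $V_m$. It gives
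$$\mathbb P(|W_n|>r)\ge c\gamma^{-1}J^{-p}\ge c\gamma^{p/2-1}r^{-p}.$$
In the stated range of $r$, we have $\mathbb P(|Y|>r)\le2e^{-r^2}\le C\gamma^{p/2}r^{-p}$, which is of smaller order.

(d) Take $\theta_0=1$ and standard normal noise. Then $W_n$ is normal with variance at most one. Its mean is $\gamma^{-1/2}b_n$, which is at least $\tau_n/e$ for $n\le\gamma^{-2}$. The set $D=(-\infty,0]$ gives the claim. $\square$

### A.5 Proof of Corollary 5.1

Constants in this proof may depend on the model. Put $m_j(t)=\mathbb E[|a|^j\min(1,t|a|)]$. In both models $|\nabla g|\le|a|$, and
$$|\nabla G(\theta)-A\Delta|\le C|\Delta|\,m_2(|\Delta|),\qquad|S(\theta)-S|\le Cm_2(|\Delta|)+|\nabla G(\theta)|^2,\qquad\omega(t)^3\le Cm_3(t),$$
where the last bound is for $p\ge3$.

For logistic regression, these bounds hold because the sigmoid, its square and its derivative are bounded and Lipschitz. For quantile regression, the first follows from
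$$\nabla G(\theta)=\mathbb E\Big[a\int_0^{a^\top\Delta}f(u\mid a)\,du\Big].$$
The other two hold because, given $a$, the indicators at $\theta$ and $\theta^*$ differ with probability at most $C\min(1,|a||\Delta|)$.

Since $m_2(t)\le t^\nu\mathbb E|a|^q$, Assumptions 2.2 and 3.1 hold. For $p>3$ we have $m_3(t)\le Ct^{\min(p-3,1)}$, so $\eta_\gamma=O(\sqrt\gamma)$.

Finally, $G$ is convex. For each unit vector $v$, the function $t\mapsto\langle\nabla G(\theta^*+tv),v\rangle$ is therefore nondecreasing. By Assumption 2.2, it is at least $\lambda t/2$ for small $t$, uniformly in $v$. It is thus at least $\mu t/(1+t)$ for all $t\ge0$ and some $\mu>0$. This is Assumption 2.1 with $\beta=0$. $\square$
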